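# Reaching the $\ell_0$ limit of resilient batch estimation in polynomial time: separated modes and polynomially long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the state of a known linear system of order $n$ from $T$ measurements, an unknown subset of which is arbitrarily corrupted. The $\ell_0$ estimator corrects the largest possible number of outliers, but it is combinatorial and is usually replaced by a convex program. We show that its resilience is attainable in deterministic polynomial time under two conditions. First, the state splits into known modes of bounded dimension, each visible at most instants, whose growth rates are separated. Second, $T$ exceeds a polynomial in $n$ and the separation parameters. The system may be time-varying.

The estimator computes a short list of states. For fixed system parameters, at all but $O(\sqrt{T\log T})$ instants, the best-fitting member of the list reproduces every mode with an error proportional to the noise at that instant. On polynomially long horizons, the conditions hold with high probability for a small Gaussian perturbation of any time-invariant system with $\|A\|_2\le1$, and $\lfloor (T-n)/2\rfloor$ outliers are then corrected. By contrast, for a generic single-output system with $n_r$ real poles and $n_c$ complex pairs, the best estimator with convex per-sample losses corrects an asymptotic fraction of exactly $1/(2n_r+3n_c)$.

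## I. Introduction

**Context.** Sensor faults and network attacks produce measurement errors of unlimited size at unknown times. Kircher, Bako, Blanco and Benallouch [1] analyze a broad family of optimization-based estimators for this situation. Their $\ell_0$ estimator typically corrects almost half of the samples, but its direct computation is exponential in $n$. Their convex estimators are tractable, but the number of outliers they handle depends on indices that are hard to evaluate and on weights left to the user. How much resilience does convexity cost, and must every efficient estimator pay that cost?

**Related works.** Convex secure estimators are studied in [1]–[4]. When the attacked sensors form a fixed set, Mao et al. [5] show that reconstruction is NP-hard in general and polynomial when all eigenvalues have geometric multiplicity one. They split the record of each sensor into modes by a linear projection. This requires entire records to be clean, which fails when outliers are scattered in time. For arbitrary time-varying systems, the problem contains that of solving corrupted linear equations, which is NP-hard even to approximate [6].

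Efficient decoders exist under special structure. The outputs of a chain of integrators form a Reed–Solomon code, which can be list decoded from $O(\sqrt{nT})$ correct samples [7]. For general linear recurrences, even unknown ones, voting over blocks corrects on the order of $T/n$ errors [8]. Kaltofen and Pernet [9] refine this method and point out the lack of an efficient decoder up to half the distance for their real codes. List-decodable regression [10] makes distributional assumptions on the regressors, and the demixing of sinusoids and spikes [11] assumes randomly located outliers. We know of no earlier method, polynomial in both $n$ and $T$, that corrects an adversarial fraction of outliers independent of $n$ for generic systems on horizons polynomial in $n$.

Some of our tools are borrowed. Lemma 1 is a form of the classical dominant-term argument for exponential sums. Lemma 2 is a deterministic version, weaker by a logarithm, of the stable committee results of [12], [13], and follows their ideas. Our refitting step resembles the concentration step of [14], and the count of iterations is in the spirit of [15]. The necessary condition (15) for convex losses is essentially known [4], [16]. Optimizing weights to raise the $\ell_1$ breakdown point was proposed in [17].

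**Contributions.**

1. For systems with separated modes (Definition 2) and long enough horizons, we separate the modes in the presence of outliers. A polynomial-time algorithm turns almost every sample into a measurement of the whole state (Theorem 1).
2. For these systems, this yields list recovery from about $\sqrt T$ correct samples, up to logarithmic and system-dependent factors. It also yields resilience up to the exact $\ell_0$ limit, and an error bound that we compare with a minimax lower bound (Corollaries 1–2, Theorem 2).
3. The assumptions hold with high probability for randomly perturbed time-invariant systems on polynomial horizons (Theorem 3).
4. For generic single-output systems, we determine the asymptotic resilience of the convex estimators of [1], optimized over all losses and weights (Theorem 4). It falls short of the $\ell_0$ limit by a factor between $3n/4$ and $n$.

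**Outline.** Section II states the problem, Section III defines the estimator, and Section IV analyzes it. Section V treats time-invariant systems and Section VI convex estimators. Section VII concludes.

**Notation.** We write $\mathbb T=\{0,\dots,T-1\}$. The symbol $\|\cdot\|$ is the maximum norm on outputs, and $\|\cdot\|_2$ is the spectral norm. The symbol $|\cdot|$ is the Euclidean norm on states, or the cardinality of a set. An *operation* is an exact arithmetic operation or a comparison.

## II. The Resilient Estimation Problem

Consider the system
$$x_{t+1}=A_tx_t+w_t,\qquad y_t=C_tx_t+f_t,\qquad t\in\mathbb T, \tag{1}$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^{n_y}$, and an arbitrary noise sequence $f_t$. We take $w_t=0$ until Section V-C. Then $y_t=M_tx_0+f_t$, where $M_t=C_tA_{t-1}\cdots A_0$. For a candidate initial state $z$, put
$$\rho_t(z)=\|y_t-M_tz\|,$$
and let $d_r(z)$ be the sum of the $T-r$ smallest of these residuals.

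**Definition 1.** An estimator $\hat x$ is *resilient against $r$ outliers* if there is a constant $B$ such that $|\hat x-x_0|\le B\,d_r(x_0)$ for all $x_0$ and all noise sequences.

This is the notion of [1, Definition 2] with a linear gain. The bound ignores the $r$ largest values of the noise.

Let $\mu$ be the least integer such that any $\mu$ of the matrices $M_t$, when stacked, have rank $n$. Some $z\neq0$ has $M_tz\ne0$ at no more than $T-\mu+1$ instants. If $2r\ge T-\mu+1$, then $r$ outliers can make $z$ and $0$ indistinguishable. Resilience therefore requires
$$r\le\lfloor (T-\mu)/2\rfloor. \tag{2}$$
We call (2) the *$\ell_0$ limit*, since the $\ell_0$ estimator corrects exactly this many outliers [1].

**Definition 2 (Separated modes).** Suppose that, in known coordinates, the initial state splits as $z=(z^1,\dots,z^k)$ with $z^j\in\mathbb R^{n_j}$ and $1\le n_j\le m$. Write $M_tz=\sum_jM_t^jz^j$. The system is *separated*, with parameters $\gamma>0$, $c\in(0,1]$ and an integer $s\ge0$, if there are gains $g_j(t)>0$ such that:

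- **(S1)** $\|M_t^j\xi\|\le g_j(t)|\xi|$ for all $j$, $t$ and $\xi$.
- **(S2)** For each $j$ and $\xi$, we have $\|M_t^j\xi\|\ge c\,g_j(t)|\xi|$ at all but at most $s$ instants.
- **(S3)** $g_{j+1}(t+1)/g_{j+1}(t)\ge e^\gamma\, g_j(t+1)/g_j(t)$ for $j<k$ and $t<T-1$.

For example, let $A_t=\operatorname{diag}(\lambda_{t,1},\dots,\lambda_{t,n})$ with $|\lambda_{t,j+1}|\ge e^\gamma|\lambda_{t,j}|>0$, and let every column of $C_t$ have norm in $[c,1]$. This system is separated with $m=1$ and $s=0$, however its entries vary in time.

Condition (S3) gives
$$\frac{g_i(t')}{g_i(t)}\le e^{-\gamma(j-i)(t'-t)}\,\frac{g_j(t')}{g_j(t)}\qquad (i\le j,\ t\le t'). \tag{3}$$
We measure the size of a state at time $t$ by the norm
$$|z|_t=\max_j g_j(t)|z^j|.$$
By (S1), $\|M_tz\|\le k|z|_t$. Let $\Lambda$ be a known upper bound on all the ratios $g_j(t)/g_j(t')$, so that $|z|_t\le\Lambda|z|_{t'}$. We use the constants
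$$C_0=\frac{2(m+2)}c,\quad L=\Big\lceil\frac{\ln(4kC_0)}\gamma\Big\rceil,\quad P=k(s+2L),\quad \ell=\lfloor\log_2T\rfloor+1,$$
$$\Delta=\sqrt{\ell PT},\qquad a=12k\Delta,\qquad \kappa=\frac{9kC_0}{c}. \tag{4}$$
The number $a$ will bound the instants that are lost, and $\kappa$ will be the noise gain. **Sections III and IV assume that the system is separated and that $a<T$.** In particular, $P\le\ell P\le\Delta<T/12$.

## III. A List-Based Approach to Resilient Estimation

### A. Two preliminary lemmas

The first lemma says that the modes of a given state rarely cancel in the output.

**Lemma 1 (Dominance).** For each $z\in\mathbb R^n$, the inequality $\|M_tz\|\ge\frac c2|z|_t$ holds at all but at most $P$ instants.

*Proof.* Assign each $t$ to one index $j$ attaining the maximum in $|z|_t$. Among the instants assigned to $j$, discard the first $L$, the last $L$, and those where (S2) fails for $z^j$. At most $P$ instants are discarded in total.

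Let $t$ be a remaining instant, assigned to $j$. Some instants $t^-\le t-L$ and $t^+\ge t+L$ are also assigned to $j$. Apply (3) between $t^-$ and $t$ for $i<j$, and between $t$ and $t^+$ for $i>j$. This gives $g_i(t)|z^i|\le e^{-\gamma L}|z|_t$ for all $i\ne j$. Hence $\|M_tz\|\ge(c-ke^{-\gamma L})|z|_t\ge\frac c2|z|_t$. ∎

The second lemma reduces a large pool of candidates to a short list. We say that $z$ *beats* a set $\mathcal L$ at time $t$ if $\rho_t(z)<\min_{u\in\mathcal L}\rho_t(u)$.

**Lemma 2 (Selection).** Let $\mathcal P$ be a finite nonempty set of states and $h\ge1$ an integer. From the residuals, one can compute a nonempty subset $\mathcal L\subset\mathcal P$ of size at most $h\ell$ such that each $z\in\mathcal P$ beats $\mathcal L$ at no more than $4T/(h+1)$ instants. The computation is deterministic and polynomial in $|\mathcal P|$, $T$ and $h$.

The proof is in Appendix A.

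### B. The state estimator

Given a list $\mathcal L$, define a pool $\mathcal P(\mathcal L)$ consisting of two kinds of states.

- *Splices.* Choose a mode $j$ and two members $u,v\in\mathcal L$, possibly equal. Set $z^i=u^i$ for $i<j$ and $z^i=v^i$ for $i>j$. Choose $n_j$ of the $n_yT$ scalar equations $y_t=M_tz$ that determine $z^j$ uniquely, and solve them. The pool contains the result of every such choice.
- *Refits.* For each $u\in\mathcal L$, the pool contains the least squares solution of $y_t=M_tz$ over the $P+1$ instants with the smallest $\rho_t(u)$.

Set
$$h=\big\lceil2\sqrt{T/(\ell P)}\,\big\rceil,\qquad\Gamma=4kc^{-2}\Lambda^2\sqrt{n_yT},\qquad N=T\lceil3+2\log_2\Gamma\rceil+2.$$

**Algorithm.** Start from $\mathcal L_0=\{0\}$. For $i=0,\dots,N-1$, obtain $\mathcal L_{i+1}$ by applying Lemma 2 to $\mathcal P(\mathcal L_i)$. Return $\mathcal L_N$ and, for each $t$, a member $z(t)$ of $\mathcal L_N$ minimizing $\rho_t$. Ties are broken by any fixed rule.

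The algorithm needs neither a noise level nor a number of outliers.

**Proposition 1 (Well-definedness and cost).** The algorithm is well defined, and its lists have at most $3\Delta/P$ members. It uses $(nn_yT)^{O(m)}\log(2\Lambda/c)$ operations.

*Proof.* By Lemma 1, any $P+1$ of the $M_t$ have joint rank $n$. So the refits are unique and the pools are nonempty. Next,
$$h\ell P\le2\Delta+\ell P\le3\Delta,\qquad 4T/(h+1)\le2\Delta. \tag{5}$$
The first inequality bounds the lists. A pool thus has at most $kT^2(n_yT)^m+T$ members, and each of the $N$ rounds costs $(nn_yT)^{O(m)}$ operations. ∎

**Remark 1.** For fixed $m$ and rational data $M_t^j,y_t$, the bit complexity is polynomial too. A splice is an affine function of $(u,v)$, with coefficients taken from a fixed set of polynomial total bit size. Let $q$ be their common denominator, and $q'$ that of all refits used. Then $q'q^i$ is a common denominator for $\mathcal L_i$, and magnitudes grow at most geometrically with $i$.

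## IV. The Resilience Property of the Proposed Estimator

### A. Recovery of all modes at almost every instant

**Theorem 1 (Pointwise error bound).** Let the system be separated, with $a<T$, and let the measurements be arbitrary. For every $x\in\mathbb R^n$, the inequality
$$|z(t)-x|_t\le\kappa\,\|y_t-M_tx\| \tag{6}$$
holds at all but at most $a$ instants.

For $x=x_0$, the right side is $\kappa\|f_t\|$. The left side controls all $k$ modes, even when $y_t$ is a scalar.

The idea of the proof is to reserve for each mode a group of instants at which it dominates. A candidate that fits the group of mode $j-1$ is accurate enough in all modes below $j$. One that fits the group of mode $j+1$ is accurate enough in all modes above $j$. Two candidates therefore suffice to improve mode $j$. The groups appear only in the analysis, and the algorithm never has to find them.

For positive numbers $\beta_1,\dots,\beta_k$, define the *envelope* and its pieces by
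$$H(t)=\max_j\beta_jg_j(t),\qquad J_j=\{t\in\mathbb T:H(t)=\beta_jg_j(t)\}.$$
The sets $J_j$ cover $\mathbb T$. For $i<j$ the ratio $g_i/g_j$ is strictly decreasing, so
$$i<j,\ t\in J_i,\ t'\in J_j\ \Longrightarrow\ t\le t'. \tag{7}$$

**Lemma 3 (An envelope adapted to the noise).** Let $\eta_t>0$ for $t\in\mathbb T$, and let $b$ be a positive integer with $kb\le T$. There are numbers $\beta_j>0$ and disjoint sets $E_j\subset J_j$ of size $b$ such that $\eta_t\le H(t)$ on $\bigcup_jE_j$, and $H(t)\le\eta_t$ elsewhere.

*Proof.* Maximize $\sum_{t,j}\pi_{tj}\ln(g_j(t)/\eta_t)$ subject to $\pi\ge0$, $\sum_t\pi_{tj}=b$ and $\sum_j\pi_{tj}\le1$. This transportation problem is feasible and has an integral optimum. Let $E_j=\{t:\pi_{tj}=1\}$.

Duality provides $p_t\ge0$ and $q_j\in\mathbb R$ with $\ln(g_j(t)/\eta_t)\le p_t+q_j$. By complementary slackness, equality holds for $t\in E_j$, and $p_t=0$ outside $\bigcup_jE_j$. Take $\beta_j=e^{-q_j}$. Then $\beta_jg_j(t)\le e^{p_t}\eta_t$, with equality on $E_j$, and the claims follow. ∎

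**Lemma 4 (Selection preserves accuracy).** Let $\mathcal L'$ be the list selected from a pool $\mathcal P$ in one round. Fix $\zeta\in\mathcal P$ and $x\in\mathbb R^n$. At all but at most $5\Delta$ instants, every $z\in\mathcal L'$ minimizing $\rho_t$ satisfies
$$|z-x|_t\le\tfrac2c\big(\rho_t(\zeta)+\rho_t(x)\big).$$

*Proof.* By (5), $\zeta$ beats $\mathcal L'$ at no more than $2\Delta$ instants. Applying Lemma 1 to $z-x$ for each $z\in\mathcal L'$ excludes at most $3\Delta$ more. At any other instant,
$$\tfrac c2|z-x|_t\le\|M_t(z-x)\|\le\rho_t(z)+\rho_t(x)\le\rho_t(\zeta)+\rho_t(x).\qquad∎$$

*Proof of Theorem 1.* Fix $x$ and any numbers $\eta_t>\rho_t(x)$. Apply Lemma 3 with $b=\lfloor6\Delta\rfloor+1$, which is allowed because $kb\le7k\Delta<T$. Let $D_j$ be $E_j$ without its first $L$ and last $L$ elements. Since $2L\le\Delta$,
$$|D_j|>5\Delta,\qquad\rho_t(x)\le H(t)=\beta_jg_j(t)\quad(t\in D_j). \tag{8}$$
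Define the error of a list by
$$\varepsilon(\mathcal L)=\max_j\ \min_{z\in\mathcal L,\ t\in D_j}\frac{|z-x|_t}{H(t)}.$$
In Steps 1–3, consider a round that takes $\mathcal L$ to $\mathcal L'$. Write $\varepsilon=\varepsilon(\mathcal L)$, $\varepsilon'=\varepsilon(\mathcal L')$ and $\vartheta=1+\varepsilon/(4C_0)$.

*Step 1: the pool contains good splices.* We claim that for each $j$ there is a splice $\zeta$ with
$$\rho_t(\zeta)\le(m+1)\vartheta H(t)\qquad(t\in D_j), \tag{9}$$
$$|\zeta-x|_t\le\max\{\varepsilon,\,m\vartheta/c\}\,H(t)\qquad(t\in J_j). \tag{10}$$

If $j>1$, choose $u\in\mathcal L$ and $t^-\in D_{j-1}$ with $|u-x|_{t^-}\le\varepsilon\beta_{j-1}g_{j-1}(t^-)$. Set $\zeta^i=u^i$ for $i<j$. Every $t\in J_j$ satisfies $t\ge t^-$ by (7), so (3) gives
$$g_i(t)|\zeta^i-x^i|\le\frac{g_{j-1}(t)}{g_{j-1}(t^-)}\,|u-x|_{t^-}\le\varepsilon\beta_{j-1}g_{j-1}(t)\qquad(i<j).$$
If $j<k$, choose $v\in\mathcal L$ in the same way using $D_{j+1}$, and set $\zeta^i=v^i$ for $i>j$. The same argument, backward in time, gives $g_i(t)|\zeta^i-x^i|\le\varepsilon\beta_{j+1}g_{j+1}(t)$ for $i>j$ and $t\in J_j$.

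Both bounds are at most $\varepsilon H(t)$ on $J_j$. Each point of $D_j$ lies at least $L$ steps from both ends of $E_j\subset J_j$. By (3), both bounds are therefore at most $e^{-\gamma L}\varepsilon H(t)$ on $D_j$.

It remains to choose $\zeta^j$. The equations $y_t=M_t\zeta$ read $M_t^j(\zeta^j-x^j)=e_t$, where
$$e_t=y_t-M_tx-\sum_{i\ne j}M_t^i(\zeta^i-x^i).$$
On $D_j$ we have $\|e_t\|\le(1+ke^{-\gamma L}\varepsilon)H(t)\le\vartheta H(t)$.

The rows of the matrices $M_t^j/H(t)$, $t\in D_j$, span $\mathbb R^{n_j}$ by (S2), since $|D_j|>s$. Choose $n_j$ of these rows with the largest absolute determinant, and solve the corresponding equations. The result is a splice. By Cramer's rule, every other row is a combination of the chosen ones with coefficients in $[-1,1]$. Hence
$$\|M_t^j(\zeta^j-x^j)\|\le m\vartheta H(t)\qquad(t\in D_j).$$
This proves (9). Applying (S2) at one instant of $D_j$ gives $|\zeta^j-x^j|\le m\vartheta\beta_j/c$, which completes (10).

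*Step 2: contraction.* Apply Lemma 4 to this splice. By (8), its conclusion holds at some $t\in D_j$. So some $z\in\mathcal L'$ has $|z-x|_t\le\frac2c(m+2)\vartheta H(t)$. As this is true for every $j$,
$$\varepsilon'\le C_0\vartheta=C_0+\varepsilon/4. \tag{11}$$

*Step 3: the effect of refits.* Contraction alone would need a number of rounds depending on $x$ and the data. The refits remove this dependence. Put $\omega_t=\rho_t(x)/H(0)$. We claim that, if $\varepsilon\ge1$, there is an instant $\tau$ with
$$\omega_\tau\le\Gamma\varepsilon,\qquad\varepsilon'\le C_0+\Gamma\omega_\tau. \tag{12}$$

Note that $\Lambda^{-1}\le H(t)/H(0)\le\Lambda$. So some $u\in\mathcal L$ satisfies $|u-x|_t\le\Lambda^2\varepsilon H(0)$ for all $t$, and consequently
$$|\rho_t(u)-\rho_t(x)|\le k\Lambda^2\varepsilon H(0).$$
Let $\zeta$ be the refit of $u$, computed on the set $G$ of $P+1$ instants. The set $D_1$ has more than $P$ elements, and $\rho_t(x)\le\Lambda H(0)$ on it. By the choice of $G$, it follows that
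$$\omega_t\le\Lambda+2k\Lambda^2\varepsilon\le\Gamma\varepsilon\qquad(t\in G).$$

Let $\tau$ maximize $\omega_t$ over $G$. The stacked vector $(M_t(\zeta-x))_{t\in G}$ is an orthogonal projection of $(y_t-M_tx)_{t\in G}$. Thus $\|M_t(\zeta-x)\|\le\sqrt{n_yT}\,\rho_\tau(x)$ on $G$. Lemma 1 applies to $\zeta-x$ at one instant of $G$, whence
$$|\zeta-x|_t\le\tfrac2c\Lambda\sqrt{n_yT}\,\rho_\tau(x)\qquad(t\in\mathbb T).$$
On every $D_j$, therefore, $\rho_t(\zeta)/H(t)\le1+\frac{2k}c\Lambda^2\sqrt{n_yT}\,\omega_\tau$. Lemma 4 and (8) give $\varepsilon'\le4/c+\Gamma\omega_\tau$, which proves (12).

*Step 4: the number of rounds.* Let $\varepsilon_i=\varepsilon(\mathcal L_i)$, and suppose that $\varepsilon_{N-1}>4C_0$. By (11), all earlier $\varepsilon_i$ also exceed $4C_0$, and $\varepsilon_{i+1}\le\varepsilon_i/2$ for $i\le N-2$. By (12), for each such $i$ there is an instant $\tau_i$ with
$$\varepsilon_{i+1}/(2\Gamma)\le\omega_{\tau_i}\le\Gamma\varepsilon_i.$$
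If $\tau_i=\tau_{i'}$ with $i<i'$, then
$$\varepsilon_{i+1}\le2\Gamma^2\varepsilon_{i'}\le2\Gamma^2\,2^{-(i'-i-1)}\varepsilon_{i+1},$$
so $i'-i\le2+2\log_2\Gamma$. Each instant thus occurs at most $3+2\log_2\Gamma$ times among the $N-1$ values $\tau_i$. This contradicts the choice of $N$. Hence $\varepsilon_{N-1}\le4C_0$.

*Step 5: the last round.* Now $\vartheta\le2$. By (10), for each $j$ the last pool contains a splice $\zeta$ with $|\zeta-x|_t\le4C_0H(t)$ on $J_j$. For $t\in J_j$ outside $\bigcup_iE_i$, we have $H(t)\le\eta_t$, and so $\rho_t(\zeta)\le(1+4kC_0)\eta_t$. Applying Lemma 4 to these $k$ splices gives
$$|z(t)-x|_t\le\tfrac2c(2+4kC_0)\eta_t\le\kappa\eta_t$$
at all but at most $kb+5k\Delta\le a$ instants.

The states $z(t)$ do not depend on the $\eta_t$. If (6) failed at more than $a$ instants, choosing the $\eta_t$ close enough to $\rho_t(x)$ would contradict the last bound. ∎

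### B. Exact recoverability and optimal resilience

**Corollary 1 (List recovery).** Under the assumptions of Theorem 1, $\mathcal L_N$ contains every state that fits more than $a$ measurements exactly. If such a state exists, $\mathcal L_N$ contains all global minimizers of the $\ell_0$ cost $|\{t:y_t\ne M_tz\}|$.

*Proof.* For such a state, (6) holds at some instant where its right side is zero. ∎

**Remark 2.** Condition (S3) cannot simply be dropped. Take $A_t=I$ and arbitrary nonzero rows $C_t$. After a change of basis making all their entries nonzero, (S1) and (S2) hold with $m=c=1$ and $s=0$. Yet for every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish linear systems in which a fraction $1-\varepsilon$ of the equations can be satisfied from those in which at most a fraction $\varepsilon$ can [6].

**Corollary 2 (Resilience up to the $\ell_0$ limit).** Let the system be separated, with $a\le T/2$. For every $r$ satisfying (2), the estimator $\hat x\in\arg\min_{z\in\mathcal L_N}d_r(z)$ is resilient against $r$ outliers.

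*Proof.* Put $d=d_r(x_0)$. This sum involves $T-r>a$ instants, so (6) holds for $x_0$ at one of them. Hence some $z\in\mathcal L_N$ has $\|M_t(z-x_0)\|\le k\Lambda\kappa d$ for all $t$. It follows that $d_r(\hat x)\le(1+kT\Lambda\kappa)d$.

The sums $d_r(\hat x)$ and $d_r(x_0)$ share a set $I$ of at least $T-2r\ge\mu$ instants, and
$$\sum_{t\in I}\|M_t(\hat x-x_0)\|\le(2+kT\Lambda\kappa)\,d.$$
The left side is a norm of $\hat x-x_0$, and there are finitely many sets $I$. ∎

### C. Stability with respect to dense noise

The constant in Corollary 2 can be exponential in $T$. Slightly below the $\ell_0$ limit, a different final step gives a bound that can be compared with the best possible one. Let $g_j^{[i]}$ be the $i$-th largest value of $g_j$ on $\mathbb T$, counted with multiplicity.

**Theorem 2 (Upper and lower error bounds).** Let the system be separated. Put $\bar r=r+\lfloor a\rfloor$ and assume $2\bar r<T$. Let $\hat x^j$ be the entrywise median of $z(t)^j$ over the $2\bar r+1$ instants with the largest $g_j(t)$. If $\|f_t\|\le\eta$ at all but at most $r$ instants, then
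$$|\hat x^j-x_0^j|\le\sqrt m\,\kappa\,\eta\,/\,g_j^{[2\bar r+1]}\qquad(j=1,\dots,k). \tag{13}$$
Under the same noise model, every estimator has worst-case error at least $\eta/g_j^{[2r+1]}$ in mode $j$.

*Proof.* By Theorem 1, at least $\bar r+1$ of the chosen instants satisfy $|z(t)^j-x_0^j|\le\kappa\eta/g_j^{[2\bar r+1]}$. Each entry of the median obeys the same bound, which gives (13).

For the lower bound, take $z$ supported on mode $j$ with $|z^j|=\eta/g_j^{[2r+1]}$. By (S1), $\|M_tz\|\le\eta$ outside a set of $2r$ instants. Put $y_t=M_tz$ on half of that set, $y_t=-M_tz$ on the other half, and $y_t=0$ elsewhere. Both $z$ and $-z$ are admissible initial states for these data. ∎

The error against $r$ outliers is thus at most $\sqrt m\,\kappa$ times the minimax error against $r+\lfloor a\rfloor$ outliers. This factor is linear in the number of modes and does not involve $\Lambda$.

## V. The Special Case of Time-Invariant Systems

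### A. Generic systems are separated

We now let $(A_t,C_t)=(A,C)$ and assume:

**(G)** The pair $(A,C)$ is observable. The eigenvalues of $A$ are simple and nonzero, and no two have the same modulus unless they are conjugate.

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues in the closed upper half-plane, ordered by increasing modulus, and let $\theta_j=\arg\lambda_j$. Define
$$\gamma=\min_{j<k}\ln\frac{|\lambda_{j+1}|}{|\lambda_j|},\qquad\delta=\min_{\lambda_j\notin\mathbb R}\ \min_{1\le q<T}|\sin q\theta_j|.$$
Each of these is replaced by $1$ if it exceeds $1$ or if the minimum is empty.

**Proposition 2.** If (G) holds and $\delta>0$, the system is separated in modal coordinates, with $m=2$, $s=1$, $c=\delta/2$ and $g_j(t)=|\lambda_j|^t$. Consequently
$$a=O\Big(\sqrt{n^3\gamma^{-1}\,T\log(2T)\log(2n/\delta)}\Big),\qquad\kappa=288k/\delta^2. \tag{14}$$

*Proof.* By observability, we can scale the eigenvectors $v_j$ so that $\|Cv_j\|=1$. Write the state as $\sum_j\operatorname{Re}(z^jv_j)$, where $z^j$ and $v_j$ are real if $\lambda_j$ is real, and $z^j\in\mathbb C\simeq\mathbb R^2$ otherwise. Then $M_t^jz^j=\operatorname{Re}(z^j\lambda_j^tCv_j)$. This gives (S1), (S3), and (S2) for real modes.

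For a complex mode, one output entry has modulus $g_j(t)|z^j|\,|\cos(t\theta_j+\varphi)|$ for some phase $\varphi$. If this cosine had modulus below $\delta/2$ at two instants $t\ne t'$, then $|\sin((t'-t)\theta_j)|<\delta$, which is impossible. So (S2) holds with $s=1$. Finally, (14) follows from (4). ∎

The horizon needed for $a\le T/2$ therefore depends only on the poles. It does not depend on how strongly each mode is observed. It is polynomial for almost all systems, in the following quantitative sense.

**Theorem 3 (Perturbed systems).** There is an absolute constant $C_1$ with the following property. Let $n\ge16$, $\|A^0\|_2\le1$, $C\ne0$, $\sigma,\varepsilon\in(0,1)$, and $T\ge(n/(\sigma\varepsilon))^{C_1}$. Let $A=A^0+\sigma G$, where $G$ has independent $\mathcal N(0,1/n)$ entries.

With probability at least $1-\varepsilon-e^{-2n}$, the system is separated with $m=2$, $a\le T/2$ and $\kappa\le T^{O(1)}$, and the estimator of Corollary 2 is resilient against $\lfloor(T-n)/2\rfloor$ outliers. Given the modal coordinates, it uses $(n_yT)^{O(1)}$ operations.

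The proof is in Appendix B. The outliers may be chosen with full knowledge of $A$. For a single output, $\mu\ge n$, so no estimator corrects more.

### B. Attacks on individual sensors

Say that sensor $i$ *sees* mode $j$ if the $i$-th entry of $Cv_j$ is nonzero. Let $p_j$ be the number of sensors that see mode $j$, and let $p=\min_jp_j$.

**Corollary 3.** Assume (G), $\delta>0$ and $a<T/2$. If fewer than $p(T/2-a)$ scalar entries of the noise sequence are nonzero, then $x_0$ can be recovered exactly in polynomially many operations. No estimator can always correct $\lceil pT/2\rceil$ entries.

*Proof.* Run the algorithm separately on each sensor, keeping only the modes it sees. Proposition 2 applies to each run, with no larger value of $a$. Mode $j$ receives $p_jT$ estimates, one per sensor and instant. By Theorem 1, fewer than $p(T/2-a)+p_ja\le p_jT/2$ of them are wrong, so a majority vote is exact.

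Conversely, a state supported on a mode with $p_j=p$ affects at most $pT$ entries. Corrupting $\lceil pT/2\rceil$ entries can make it indistinguishable from zero. ∎

### C. Process noise

Suppose now that the modal components of $w_t$ satisfy $|w_t^j|\le\bar w$. Put
$$W_j=\bar w\sum_{i=0}^{T-1}\min\{|\lambda_j|,|\lambda_j|^{-1}\}^i.$$
Let $t_j=2\bar r$ if $|\lambda_j|\le1$, and $t_j=T-1-2\bar r$ otherwise.

**Corollary 4.** Assume (G), $\delta>0$ and $2\bar r<T$. If $\|f_t\|\le\eta$ at all but at most $r$ instants, the estimate of Theorem 2 satisfies, for all $j$ and $t$,
$$|\lambda_j^t\hat x^j-x_t^j|\le W_j+\sqrt2\,\kappa\Big(\eta+\sum_iW_i\Big)|\lambda_j|^{t-t_j}.$$

*Proof.* Set $\tilde x^j=x_0^j$ if $|\lambda_j|\le1$, and $\tilde x^j=\lambda_j^{1-T}x_{T-1}^j$ otherwise. Solving (1) forward in the first case and backward in the second gives $|x_t^j-\lambda_j^t\tilde x^j|\le W_j$. Thus $\rho_t(\tilde x)\le\eta+\sum_iW_i$ at all but at most $r$ instants. Apply (13) with $\tilde x$ in place of $x_0$. ∎

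## VI. On the Best Resilience of Convex Estimators

For a single-output system, the estimators of [1] minimize costs of the form
$$\sum_{t=0}^{T-2}\phi_t(z_{t+1}-Az_t)+\sum_{t=0}^{T-1}\psi_t(y_t-Cz_t).$$
We allow any convex even losses $\psi_t:\mathbb R\to[0,\infty)$ that vanish exactly at zero. We allow any $\phi_t:\mathbb R^n\to[0,\infty]$ with $\phi_t(0)=0$. This covers all weights and regularization parameters, as well as the constrained estimator $\mathcal E^\circ$ of [1].

Say that such an estimator *withstands* $r$ outliers if, when the true trajectory is zero, minimizers exist and are uniformly bounded over all noise sequences with at most $r$ nonzero terms. This is weaker than resilience. Let $r_{\rm cvx}(T)$ be the largest $r$ that some estimator of the family withstands.

**Theorem 4 (The convex limit).** Let $n_y=1$ and $T\ge n$, and assume (G). Then
$$r_{\rm cvx}(T)\le\frac T{2k}+\frac{\ln(2T)}\gamma+3.$$
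Let there be $n_r$ real poles and $n_c$ complex pairs. If $\theta_j/\pi$ is irrational for each complex pair, then
$$\lim_{T\to\infty}\frac{r_{\rm cvx}(T)}T=\frac1{2n_r+3n_c},$$
and this limit is attained, with exact recovery, by weighted $\ell_1$ estimators.

*Proof. A necessary condition.* Suppose an estimator withstands $r\ge1$ outliers. Put $\alpha_t=\lim_{u\to\infty}\psi_t(u)/u\in(0,\infty]$. Adding a free trajectory to a candidate leaves the $\phi_t$ terms unchanged.

If $\alpha_t=\infty$, place one outlier of size $u\to\infty$ at time $t$. Add to a minimizer the free trajectory of a fixed state $z$ with $M_tz=1$. The $t$-th loss decreases by an unbounded amount, while the others change by bounded amounts. This contradicts minimality, so every $\alpha_t$ is finite.

Next, let $|S|\le r$. Put $y_t=uM_tz$ on $S$ and $y_t=0$ elsewhere. Compare a minimizer with its translate by the free trajectory of $uz$. Dividing by $u$ and letting $u\to\infty$ gives
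$$\sum_{t\in S}\alpha_t|M_tz|\le\sum_{t\notin S}\alpha_t|M_tz|\qquad(z\in\mathbb R^n,\ |S|\le r). \tag{15}$$

*Upper bounds.* Form the envelope with $\beta_j=1/\max_t\alpha_tg_j(t)$. Fix $j$ and put $u_t=\alpha_t\beta_jg_j(t)$. Then $u_\tau=1$ at some instant $\tau$, which lies in $J_j$. By (7), the sets $J_j$ are intervals and $\sum_j|J_j|\le T+k-1$.

Since $\alpha_tH(t)\le1$, inequality (3) gives
$$u_t\le\frac{\beta_jg_j(t)}{H(t)}\le e^{-\gamma(\operatorname{dist}(t,J_j)-1)}\qquad(t\notin J_j). \tag{16}$$
Let $\tilde J$ consist of the instants within distance $L'=\lceil\gamma^{-1}\ln(2T)\rceil$ of $J_j$. Then $\sum_{t\notin\tilde J}u_t<1/2$.

Take $z$ supported on mode $j$ with $|z^j|=\beta_j$. Then $\alpha_t|M_tz|=u_t|\cos(t\theta_j+\varphi)|$. For a real mode the cosine has modulus one, and for a complex mode the phase $\varphi$ is free. Choose $z$ so that the term at $\tau$ equals one. Let $S$ consist of $\tau$ and the heavier half, rounded up, of the other instants of $\tilde J$. This set violates (15), so
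$$r<|J_j|/2+L'+1. \tag{17}$$
Taking the shortest $J_j$ proves the first assertion.

For a complex mode, consider instead
$$S_\varphi=\{\tau\}\cup\{t\in\tilde J:|\cos(t\theta_j+\varphi)|\ge\sqrt3/2\}.$$
Average the left side of (15) minus its right side over $\varphi$. Each $t\in\tilde J\setminus\{\tau\}$ contributes zero, because $\int_0^{\pi/6}\cos=\int_{\pi/6}^{\pi/2}\cos$. The instant $\tau$ contributes $2/\pi$. The instants outside $\tilde J$ contribute more than $-1/\pi$ in total. So some $S_\varphi$ violates (15).

Equidistribution of the irrational rotation gives $|S_\varphi|\le|J_j|/3+o(T)$, uniformly in the phase and the interval. Put $\chi_j=2$ for real modes, $\chi_j=3$ for complex modes, and $\chi=\sum_j\chi_j$. Together with (17), we have shown that $\chi_jr\le|J_j|+o(T)$ for every $j$. Summing gives $r\le T/\chi+o(T)$.

*Lower bound.* Divide $\mathbb T$ into consecutive intervals $I_j$ of lengths $\chi_jT/\chi+O(1)$. Choose $\beta$ so that $\beta_jg_j=\beta_{j+1}g_{j+1}$ at the last point of $I_j$, for each $j<k$. Then $I_j\subset J_j$. Consider the estimator minimizing $\sum_t|y_t-M_tz|/H(t)$.

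Fix $\varepsilon\in(0,1/\chi)$, a set $S$ with $|S|\le(1/\chi-\varepsilon)T$, and $z\ne0$. As in (16), $\sum_{t\notin I_j}\beta_jg_j(t)/H(t)\le2/(1-e^{-\gamma})$. Therefore
$$\sum_{t\notin S}\frac{|M_tz|}{H(t)}-\sum_{t\in S}\frac{|M_tz|}{H(t)}\ge\sum_j\frac{|z^j|}{\beta_j}\Big(Q_j-\frac2{1-e^{-\gamma}}\Big), \tag{18}$$
where, with $\varphi_j$ the phase of mode $j$,
$$Q_j=\sum_{t\in I_j}|\cos(t\theta_j+\varphi_j)|-2\sum_{t\in S\cap I_j}|\cos(t\theta_j+\varphi_j)|.$$
For a real mode, $Q_j\ge|I_j|-2|S|\ge2\varepsilon T-O(1)$. For a complex mode, use $|\cos|\le\sqrt3/2+(|\cos|-\sqrt3/2)_+$ on $S$. The function $|\cos|-2(|\cos|-\sqrt3/2)_+$ has mean $1/\sqrt3$, so uniformly in $\varphi_j$,
$$Q_j\ge|I_j|/\sqrt3-\sqrt3\,|S|-o(T)\ge\sqrt3\,\varepsilon T-o(T).$$
Thus (18) is positive for large $T$. By the triangle inequality, the true state is then the unique minimizer whenever the noise is supported on $S$. ∎

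The numerical example of [1] has one complex pair, with $\cos2\theta=104/185$, so $\theta/\pi$ is irrational. Its convex limit is $1/3$. The 30 outliers out of 100 certified in [1] are close to this asymptotic ceiling. For a generic system with ten complex pairs, the ceiling is $1/30$, whereas Corollary 2 approaches $1/2$.

## VII. Conclusion

For systems with separated modes of bounded dimension, observed over a sufficiently long horizon, the resilience of the $\ell_0$ estimator is attainable in polynomial time. For generic single-output systems, convex per-sample losses lose a factor proportional to the state dimension, however they are tuned.

The results do not give a polynomial algorithm for short horizons, or for systems with many poles of equal modulus. The polynomial bounds have high degree, and we have not evaluated the algorithm numerically. Removing these restrictions and finding a practical implementation remain open.

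## Appendix

### A. Proof of Lemma 2

Let $b(z,B)$ be the fraction of instants at which $z$ beats the set $B$.

*One distribution.* Let $q$ be a probability distribution on $\mathcal P$. Draw $z,z_1,\dots,z_h$ independently from $q$, and put $B=\{z_1,\dots,z_h\}$. By symmetry, $z$ beats $B$ at a given instant with probability at most $1/(h+1)$. Hence some $B$ satisfies
$$\sum_zq(z)\,b(z,B)\le\frac1{h+1}. \tag{19}$$
Such a set is found deterministically by fixing the $z_i$ one at a time, each time minimizing the conditional expectation of the left side. After $i$ choices, this expectation is the computable quantity
$$\frac1T\sum_{t,z}q(z)\,\mathbf 1\big[\rho_t(z)<\rho_t(z_l)\text{ for all }l\le i\big]\;q\big(\{u:\rho_t(u)>\rho_t(z)\}\big)^{h-i}.$$

*Multiplicative weights.* Give each $z\in\mathcal P$ weight one, and let $R=2(h+1)\lceil\log_2(|\mathcal P|+1)\rceil$. For $i=1,\dots,R$, find $B_i$ satisfying (19) for the normalized weights. Then multiply the weight of each $z$ by $1+b(z,B_i)$.

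The final total weight is at most $|\mathcal P|e^{R/(h+1)}$. Since $1+b\ge2^b$ on $[0,1]$, every $z$ satisfies
$$\frac1R\sum_ib(z,B_i)\le\frac{\log_2|\mathcal P|}R+\frac{\log_2e}{h+1}\le\frac2{h+1}. \tag{20}$$

*Covering.* Let $m_t$ be the $(R/2)$-th smallest of the numbers $\min_{B_i}\rho_t$. Say that $B_i$ covers $t$ if $\min_{B_i}\rho_t\le m_t$. Each instant is covered by at least half of the $B_i$. A greedy choice therefore covers at least half of the remaining instants at each step, and $\ell$ sets cover $\mathbb T$. Let $\mathcal L$ be their union.

If $z$ beats $\mathcal L$ at $t$, then $\rho_t(z)<m_t$, so $z$ beats at least half of the $B_i$ at $t$. By (20), this happens at no more than $4T/(h+1)$ instants. ∎

### B. Proof of Theorem 3

We use the following bound from [18, Theorem 1.6, Eq. (6)]. For $n\ge16$ and $0<\sigma<1$, the probability that $A^0+\sigma G$ has two eigenvalues at distance at most $d$ is at most
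$$15(\|A^0\|_2+7)^3n^3\sigma^{-5/2}d^{1/3}+e^{-2n}.$$
Put $X=n/(\sigma\varepsilon)$. Choose $d\le1$, with $1/d\le X^{O(1)}$, so that the first term is at most $\varepsilon/5$. Let $R=1+\sqrt{5n/\varepsilon}$. Markov's inequality for the squared Frobenius norm of $G$ gives $\Pr(\|A\|_2>R)\le\varepsilon/5$.

Write $A=A'+uI$ with $u=\sigma\operatorname{tr}(G)/n$. The Gaussian variable $u$ is independent of $A'$ and has density at most $B=n/\sigma$. The matrices $A$ and $A'$ have the same eigenvalue gaps. Condition on an $A'$ whose gaps exceed $d$. Each event below is intersected with $\{\|A\|_2\le R\}$, and $\lambda,\lambda'$ denote eigenvalues of $A'$.

*Small moduli.* We have $\Pr(|\lambda+u|\le\tau)\le2B\tau$.

*Close moduli.* Let $\lambda=\alpha+\mathrm i\beta$ and $\lambda'=\alpha'+\mathrm i\beta'$ be distinct, with $\beta,\beta'\ge0$. Then
$$Q(u):=|\lambda+u|^2-|\lambda'+u|^2=(\alpha-\alpha')(\alpha+\alpha'+2u)+\beta^2-\beta'^2.$$
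If $|\alpha-\alpha'|\le d^2/(8R)$, then $|\beta^2-\beta'^2|\ge(\beta-\beta')^2\ge d^2/2$, while the first term has modulus at most $d^2/4$. So $|Q(u)|\ge d^2/4$. Otherwise, $Q$ is affine with slope of modulus at least $d^2/(4R)$. In either case,
$$\Pr(|Q(u)|\le\tau)\le8RB\tau/d^2\qquad(\tau<d^2/4).$$
The logarithms of the two moduli differ by at least $|Q(u)|/(2R^2)$.

*Resonant angles.* If $\beta>0$, then $\beta\ge d/2$. The angle $\theta(u)=\arg(\lambda+u)$ is monotone, with $|\theta'(u)|\ge d/(2R^2)$. For each integer $q\ge1$, the set $\{\theta\in(0,\pi):|\sin q\theta|\le\tau\}$ has length at most $\pi\tau$. Hence
$$\Pr(|\sin q\theta(u)|\le\tau)\le2\pi BR^2\tau/d.$$

Take union bounds over eigenvalues, pairs and $q<T$, allowing probability $\varepsilon/5$ for each of the three kinds of event. With probability at least $1-\varepsilon-e^{-2n}$, the poles of $A$ then satisfy
$$\gamma^{-1}\le X^{O(1)},\qquad|\lambda_j|^{\pm1}\le X^{O(1)},\qquad\delta^{-1}\le TX^{O(1)}. \tag{21}$$

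Finally, fix a nonzero row $C'$ of $C$ and distinct instants $t_1,\dots,t_n$. The determinant with rows $C'A^{t_i}$ is a polynomial in $A$. It is nonzero when $A$ has distinct positive eigenvalues and $(A,C')$ is observable, by Descartes' rule of signs. So, almost surely, $\mu\le n$ and $(A,C)$ is observable.

Proposition 2 now applies. By (14) and (21), $a\le X^{O(1)}\sqrt T\log T$, which is at most $T/2$ when $C_1$ is large enough. Also, $\kappa$ and $\log\Lambda$ can be taken at most $T^{O(1)}$. Corollary 2 and Proposition 1 complete the proof. ∎

## References

[1] A. Kircher, L. Bako, E. Blanco and M. Benallouch. An optimization framework for resilient batch estimation in cyber-physical systems. arXiv:1906.01714.

[2] H. Fawzi, P. Tabuada and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automatic Control*, 59, 2014.

[3] Y. H. Chang, Q. Hu and C. J. Tomlin. Secure estimation based Kalman filter for cyber-physical systems against sensor attacks. *Automatica*, 95, 2018.

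[4] D. Han, Y. Mo and L. Xie. Convex optimization based state estimation against sparse integrity attacks. *IEEE Trans. Automatic Control*, 64, 2019.

[5] Y. Mao, A. Mitra, S. Sundaram and P. Tabuada. On the computational complexity of the secure state-reconstruction problem. arXiv:2101.01827.

[6] V. Guruswami and P. Raghavendra. Hardness of solving sparse overdetermined linear systems: a 3-query PCP over integers. *ACM Trans. Computation Theory*, 1, 2009.

[7] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity*, 13, 1997.

[8] M. T. Comer, E. L. Kaltofen and C. Pernet. Sparse polynomial interpolation and Berlekamp/Massey algorithms that correct outlier errors in input values. *Proc. ISSAC*, 2012.

[9] E. L. Kaltofen and C. Pernet. Sparse polynomial interpolation codes and their decoding beyond half the minimal distance. arXiv:1403.3594.

[10] S. Karmalkar, A. R. Klivans and P. K. Kothari. List-decodable linear regression. arXiv:1905.05679.

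[11] C. Fernandez-Granda, G. Tang, X. Wang and L. Zheng. Demixing sines and spikes: robust spectral super-resolution in the presence of outliers. arXiv:1609.02247.

[12] Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. *Proc. ACM EC*, 2019.

[13] Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. *Proc. STOC*, 2020. arXiv:1910.14008.

[14] P. J. Rousseeuw and K. Van Driessen. Computing LTS regression for large data sets. *Data Mining and Knowledge Discovery*, 12, 2006.

[15] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36, 2011.

[16] X. He, J. Jurečková, R. Koenker and S. Portnoy. Tail behavior of regression estimators and their breakdown points. *Econometrica*, 58, 1990.

[17] A. Giloni, J. S. Simonoff and B. Sengupta. Robust weighted LAD regression. *Computational Statistics & Data Analysis*, 50, 2006.

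[18] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930.
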